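# When the Path of Best Discrete Linear $L_p$ Approximations Determines the Data

Claude

*Autonomous unpublished manuscript*

The best discrete linear $L_p$ approximations $x(p)$, $1<p<\infty$, for a system $Ax=y$ of full column rank $n$ form a path from an $L_1$ solution to a Chebyshev solution. We ask whether $A$ and $y$ can be recovered from this path. It is shown that two paths which agree for infinitely many $p$ agree for all $p$. For data in general position with at least $n+2$ rows, the path determines the data, up to the obvious modifications, if and only if it lies in no hyperplane. Moreover, two finite real samples with the same $L_p$ means are either symmetric about the same point or have the same empirical distribution.

## 1. Introduction

Let $A$ be an $m\times n$ matrix of rank $n$ with rows $a_1',\dots,a_m'$, and let $y\in\mathbb R^m$. For $1<p<\infty$ the function

$$\|Ax-y\|_p^p=\sum_{j=1}^m|a_j'x-y_j|^p \tag{1.1}$$

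has a unique minimizer $x(p)\in\mathbb R^n$. We call $p\mapsto x(p)$ the *path* of $(A,y)$ and write $r(p)=Ax(p)-y$.

The ends of the path are well understood. Descloux [6] identified its limit as $p\to\infty$. Fischer [10] proved that $x(p)$ converges as $p\to1$, and that the solution of the dual problem converges as well; for the primal limit see also [12]. Rates and expansions are given in [8, 13]. In this paper we consider the inverse question: how much of $(A,y)$ does the path retain?

Some information is always lost. We call $(\tilde A,\tilde y)$ *equivalent* to $(A,y)$ if, for some functions $\lambda>0$ and $\mu$,

$$\|\tilde Ax-\tilde y\|_p^p=\lambda(p)\|Ax-y\|_p^p+\mu(p)\qquad\text{for all }x\in\mathbb R^n,\ p>1. \tag{1.2}$$

Equivalent pairs arise, for instance, by permuting rows, changing their signs, stacking multiples of $(A,y)$, or adding rows with $a_j=0$. The path *determines the data* if every pair with the same path, whatever its number of rows, is equivalent to $(A,y)$.

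The matrix $A$ is *irreducible* if there is no decomposition $\mathbb R^n=E_1\oplus E_2$ into nonzero subspaces with all $a_j\in E_1\cup E_2$. Otherwise the problem splits into two parts which can be scaled separately. The pair $(A,y)$ is in *general position* if all $n\times n$ submatrices of $A$ (the Haar condition) and all $(n+1)\times(n+1)$ submatrices of $(A,y)$ are nonsingular.

Our first result holds for arbitrary data. A polynomial which vanishes at $x(p)$ for infinitely many $p$ vanishes on the whole path, although the path need not be analytic where a residual changes sign. Two paths therefore coincide as soon as they agree for sufficiently many exponents, the number depending only on the sizes of the matrices (Theorem 3.4). We then show that the path determines the data in each of the following cases:

* $n=1$ and the path is not constant (Corollary 4.3);
* $(A,y)$ is in general position, $m\ge n+2$, and the path lies in no hyperplane; the last condition is also necessary (Theorem 4.5);
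* $A$ is irreducible, has no zero row and keeps rank $n$ when any two rows are deleted, and $y$ lies outside a null set depending on $A$ (Theorem 4.6).

Section 5 gives a sufficient condition in terms of Fischer's dual limit. It also shows that neither general position nor $m\ge n+2$ can be dropped from Theorem 4.5.

The closest earlier results known to us compare the path with a constant. For the location problem, Blodgett [3] applied Descartes' rule of signs to the equation $x(p)=c$, and Elezi [9] obtained sharp bounds for the number of its solutions, also on Hadamard manifolds. Kuperberg [11] determined the linear relations among the $p$-norms of fixed vectors. In these cases the quantities raised to the power $p$ do not depend on $p$, so that one deals with exponential sums. Here they are the unknown residuals.

Our approach is to show that the path satisfies the same algebraic relations as the solutions of a family of weighted problems. This rests on Ax's theorem [1], used as by Bays, Kirby and Wilkie [2], and on the orthogonality of primal and dual variations.

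Throughout, $s=p-1$, a prime denotes transposition, $e_j$ is the $j$th unit vector, and $e=(1,\dots,1)'$. All matrices $A,\tilde A$ have $n$ columns and rank $n$. We shall use

**LEMMA 1.1.** (i) *For every real polynomial $Q$, the set $\{p>1\mid Q(p,x(p))=0\}$ is a finite union of points and intervals.*

(ii) *There is a number $\nu(m,n)$ such that, for the paths $x,\tilde x$ of any two pairs with at most $m$ rows, the set $\{p>1\mid x(p)=\tilde x(p)\}$ has fewer than $\nu(m,n)$ connected components.*

*Proof.* The map $(A,y,p)\mapsto x(p)$ is definable in the real field with the exponential function. This structure is o-minimal [14], which gives (i). In an o-minimal structure the number of components is bounded in each definable family [7, Chapter 3], which gives (ii). ∎

## 2. Weighted Problems and Their Dual Variables

It is convenient to omit rows with $a_j=0$ and to allow proportional rows to be combined. Thus let $\ell_j(x)=a_j'x-y_j$, $j=1,\dots,N$, where the $a_j$ are nonzero and span $\mathbb R^n$. Let each $w_j(p)$ be a nonempty finite sum of functions $c^p$ with $c>0$. For $\theta\in\mathbb R^N$ consider

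$$\min_{x\in\mathbb R^n}\ \sum_{j=1}^N w_j(p)e^{\theta_j}|\ell_j(x)|^p. \tag{2.1}$$

The solution $x(p,\theta)$ is unique and continuous in $(p,\theta)$. It is characterized by

$$\sum_{j=1}^N v_ja_j=0,\qquad v_j=w_j(p)e^{\theta_j}|\ell_j(x)|^{s}\operatorname{sgn}\ell_j(x). \tag{2.2}$$

We denote these dual variables by $v(p,\theta)$, and omit $\theta$ when it is $0$. In particular, $r_j(p)=\ell_j(x(p))$.

An open interval $I\subset(1,\infty)$ is *regular* if each $r_j$ vanishes either everywhere or nowhere on $I$. Every open interval contains a regular one, namely a small neighborhood of a point at which the number of nonzero residuals is largest.

Fix a regular interval $I$, and let $S$ be the set of indices with $r_j\ne0$ on $I$. Replacing $\ell_j$ by $-\ell_j$ where necessary, we assume that $r_j>0$ on $I$ for $j\in S$. With the notation $r^\chi=\prod_{j\in S}r_j^{\chi_j}$, put

$$\Lambda=\{\chi\in\mathbb Z^S\mid r(p)^\chi\text{ is a constant }c_\chi\text{ on }I\},$$

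$$T=\{\theta\in\mathbb R^S\mid \chi'\theta=0\text{ for all }\chi\in\Lambda\},\qquad k=\dim T.$$

We regard $T$ as a subspace of $\mathbb R^N$ by setting $\theta_j=0$ for $j\notin S$.

Let $z(p,\theta)$ solve (2.1) under the constraint $x\in H=\{x\mid\ell_j(x)=0,\ j\notin S\}$, and let

$$\Omega=\{(p,\theta)\in(1,\infty)\times T\mid \ell_j(z(p,\theta))>0\text{ for }j\in S\}.$$

This set is open. For $(p,\theta)\in\Omega$ the restriction of the objective function to $H$ is analytic near $z(p,\theta)$ and has a positive definite Hessian there. Hence $z$ is analytic on $\Omega$. In particular $x(p)=z(p,0)$ is analytic on $I$.

Let $K$ be the field of meromorphic functions on $I$ generated by the real constants, $p$, and all $c^p$ with $c>0$. A *relation* is a polynomial over $K$ in the variables $X=(X_1,\dots,X_n)$ and $V=(V_j)_{j\in S}$ which vanishes identically on $I$ when $X=x(p)$ and $V_j=v_j(p)$. After clearing denominators, the following equations are relations:

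$$\ell_j(X)=0\quad(j\notin S),\qquad \sum_{j\in S}V_ja_j=0,$$

$$\ell(X)^\chi=c_\chi,\qquad V^\chi=w(p)^\chi c_\chi^{\,s}\qquad(\chi\text{ in a basis of }\Lambda). \tag{2.3}$$

**LEMMA 2.1.** *Let $(p,X,V)$ be a real solution of* (2.3) *with $p>1$ and with $\ell_j(X)>0$, $V_j>0$ for $j\in S$. For $(\xi,\zeta)$ in the kernel of the Jacobian of* (2.3) *with respect to $(X,V)$, put*

$$\rho_j=a_j'\xi/\ell_j(X),\qquad \sigma_j=\zeta_j/V_j,\qquad j\in S.$$

*Then $(\xi,\zeta)\mapsto\sigma-s\rho$ maps this kernel injectively into $T$.*

*Proof.* The second line of (2.3) gives $\rho,\sigma\in T$. The first line gives $a_j'\xi=0$ for $j\notin S$, and

$$\sum_{j\in S}\ell_j(X)V_j\rho_j\sigma_j=\Big(\sum_{j\in S}\zeta_ja_j\Big)'\xi=0.$$

If $\sigma=s\rho$, it follows that $\rho=\sigma=0$. Then $\zeta=0$ and $a_j'\xi=0$ for all $j$, so that $\xi=0$. ∎

**THEOREM 2.2.** *Let finitely many relations be given. For every $p_0\in I$ outside a discrete set, they are satisfied by $X=x(p,\theta)$, $V=v(p,\theta)$ for all $(p,\theta)$ in a neighborhood of $(p_0,0)$ in $I\times T$.*

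*Proof.* We include the equations (2.3) among the given relations. Put $\kappa=n+|S|-k$. By Lemma 2.1, the Jacobian of (2.3) has rank at least $\kappa$ along the path. Hence we can select $\kappa$ polynomials $g_1,\dots,g_\kappa$ from (2.3) whose Jacobian has a $\kappa\times\kappa$ minor $\Delta$ that does not vanish identically along the path on $I$.

The relations form a prime ideal $\mathfrak p$ of $K[X,V]$. Its residue field is $K(x,v)=K(r_j,r_j^s\mid j\in S)$. By Lemma A.1 this field has transcendence degree at least $k$ over $K$, so $\mathfrak p$ has height at most $\kappa$. The localization of $K[X,V]$ at $\mathfrak p$ is a regular local ring. Its maximal ideal $\mathfrak m$ therefore satisfies $\dim\mathfrak m/\mathfrak m^2\le\kappa$.

Since $\Delta\notin\mathfrak p$, the $g_i$ are linearly independent in $\mathfrak m/\mathfrak m^2$. By Nakayama's lemma they generate $\mathfrak m$. Thus there is a polynomial $h\notin\mathfrak p$ such that each given relation $f$ satisfies

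$$hf=\sum_{i=1}^\kappa h_{f,i}\,g_i,\qquad h_{f,i}\in K[X,V]. \tag{2.4}$$

Choose $p_0\in I$ at which all coefficients in (2.4) are analytic, and such that $h\Delta\ne0$ at the point $(p_0,x(p_0),v(p_0))$. This excludes only a discrete set. Near that point the equations $g_1=\dots=g_\kappa=0$ define a real analytic manifold $M$ of dimension $k+1$. By (2.4), all the given relations hold on $M$.

On $M$ define

$$\theta_j=\ln V_j-\ln w_j(p)-s\ln\ell_j(X),\qquad j\in S.$$

By (2.3) we have $\theta\in T$, and by (2.2) we have $X=x(p,\theta)$ and $V=v(p,\theta)$. Lemma 2.1 shows that the map $(p,X,V)\mapsto(p,\theta)$ from $M$ to $I\times T$ has an injective differential. As the dimensions agree, its image contains a neighborhood of $(p_0,0)$. ∎

## 3. An Identity Theorem for $x(p)$

Theorem 2.2 is local. We extend it first in $p$, keeping the signs of the residuals fixed, and then in $\theta$, allowing them to change. The notation of Section 2 is retained.

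**LEMMA 3.1.** *Let $Q$ be a real polynomial with $Q(p,x(p))=0$ on $I$. For every $p_0\in I$ outside a discrete set and every $p>1$, there is a $\theta(p)\in T$ such that*

(i) $x(p,\theta(p))=x(p_0)$;

(ii) *$Q(p,x(p,\theta))=0$ for all $\theta\in T$ near $\theta(p)$.*

*Proof.* Choose $p_0$ as in Theorem 2.2 for the relations $Q$ and (2.3). Write $x^0=x(p_0)$, $r^0=r(p_0)$ and $\pi_j^0=w_j(p_0)(r^0_j)^{p_0}$. All sums below extend over $S$.

(i) As in the fitting of log-linear models, let $\theta(p)$ minimize

$$\sum_j\big(w_j(p)(r_j^0)^pe^{\theta_j}-\pi_j^0\theta_j\big)$$

over $T$. This function is coercive and has a positive definite Hessian. Hence $\theta(p)$ is analytic on $(1,\infty)$, and $\theta(p_0)=0$. With $\pi_j(p)=w_j(p)(r_j^0)^pe^{\theta_j(p)}$, the optimality condition is

$$\sum_j(\pi_j(p)-\pi_j^0)\eta_j=0\qquad\text{for all }\eta\in T. \tag{3.1}$$

Let $p$ be near $p_0$. By Theorem 2.2, the point $x(p,\theta(p))$ lies in $H$, and its residuals with $j\in S$ have the form $r_j^0e^{\eta_j}$ with $\eta\in T$. Moreover $\eta\to0$ as $p\to p_0$. Multiplying the conditions (2.2) for $(p,\theta(p))$ and for $(p_0,0)$ by $x(p,\theta(p))-x^0$, we obtain

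$$\sum_j\pi_j(p)e^{s\eta_j}(e^{\eta_j}-1)=0,\qquad \sum_j\pi_j^0(e^{\eta_j}-1)=0.$$

Subtract these equations and expand in $\eta$. The linear terms cancel by (3.1), which leaves

$$\sum_j\Big(\big(s+\tfrac12\big)\pi_j(p)-\tfrac12\pi_j^0\Big)\eta_j^2=O(\|\eta\|^3).$$

The coefficients on the left tend to $(p_0-1)\pi_j^0>0$. Thus $\eta=0$ and $x(p,\theta(p))=x^0$ for $p$ near $p_0$.

By (2.2), the equality $x(p,\theta(p))=x^0$ is equivalent to $\sum_j\pi_j(p)a_j/r_j^0=0$. This equation is analytic in $p$, so it holds for all $p>1$.

(ii) By (i), the curve $(p,\theta(p))$, $p>1$, lies in one component $\Omega_0$ of $\Omega$. The functions

$$\sum_jw_j(p)e^{\theta_j}\ell_j(z(p,\theta))^sa_j\qquad\text{and}\qquad Q(p,z(p,\theta))$$

are analytic on $\Omega_0$. They vanish near $(p_0,0)$ by Theorem 2.2, and hence on all of $\Omega_0$. The vanishing of the first shows that $z(p,\theta)=x(p,\theta)$ on $\Omega_0$, and (ii) follows. ∎

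**LEMMA 3.2.** *Let $s=b_1/b_2$ with odd positive integers $b_1,b_2$, and let $P$ be a real polynomial. If $P(x(p,\theta))=0$ for all $\theta$ in a nonempty open subset $O$ of $T$, then the same holds for all $\theta\in T$.*

*Proof.* Let $\theta^1\in T$. Since rational vectors are dense in $T$, there is an integer vector $\gamma\in T$ such that the line $\theta^1+\mathbb R\gamma$ meets $O$. Let $\Gamma$ be the set of real $(\tau,X,Z)$ with $\tau>0$ and

$$Z_j^{b_2}=\ell_j(X)\quad(j=1,\dots,N),\qquad \sum_{j=1}^Nw_j(p)e^{\theta_j^1}\tau^{\gamma_j}Z_j^{b_1}a_j=0,\qquad P(X)=0.$$

Because $b_1$ and $b_2$ are odd, the first two conditions say that $X=x(p,\theta^1+\gamma\ln\tau)$, and they determine $Z$. Hence $\Gamma$ is the graph of a continuous map over

$$E=\{\tau>0\mid P(x(p,\theta^1+\gamma\ln\tau))=0\}.$$

The set $E$ is semialgebraic, is closed in $(0,\infty)$, and contains an interval. The Zariski closure of $\Gamma$ is a real algebraic curve which coincides with $\Gamma$ in the half-space $\tau>0$.

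If $E\ne(0,\infty)$, some nondegenerate component of $E$ has an endpoint in $(0,\infty)$. At the corresponding point the curve has exactly one half-branch. But a real algebraic curve has an even number of half-branches at each of its points [4, Section 9.5]. Therefore $E=(0,\infty)$, and $\tau=1$ gives the assertion. ∎

**THEOREM 3.3.** *If a real polynomial $Q$ satisfies $Q(p,x(p))=0$ on the regular interval $I$, then*

$$Q(t,x(p,\theta))=0\qquad\text{for all }t\in\mathbb R,\ p>1,\ \theta\in T.$$

*Proof.* By Lemma 3.1, $Q(p,x(p_0))=0$ for all $p>1$ and all $p_0$ in a dense subset of $I$. Hence, for each real $t$, the polynomial $P=Q(t,\cdot)$ vanishes on $x(I)$. Lemma 3.1(ii), applied to $P$, and Lemma 3.2 give $P(x(p,\theta))=0$ for all $\theta\in T$ whenever $s$ is a quotient of odd positive integers. These quotients are dense in $(0,\infty)$, and $x(p,\theta)$ is continuous. ∎

**THEOREM 3.4.** (i) *If a real polynomial $Q$ satisfies $Q(p,x(p))=0$ for infinitely many $p>1$, then $Q(t,x(p))=0$ for all $t\in\mathbb R$ and $p>1$.*

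(ii) *If the paths of two pairs with at most $m$ rows agree for $\nu(m,n)$ distinct exponents, then they agree for all $p>1$.*

*Proof.* (i) By Lemma 1.1(i), the equation holds on an interval, and hence on a regular interval. Apply Theorem 3.3 with $\theta=0$.

(ii) By Lemma 1.1(ii), the paths agree on an interval. Now $(x(p),\tilde x(p))$ is the path of the problem of minimizing $\|Ax-y\|_p^p+\|\tilde A\tilde x-\tilde y\|_p^p$ over $\mathbb R^{2n}$. Apply (i) to the polynomials $x_i-\tilde x_i$. ∎

Thus, whenever the path determines the data, so do its values at any infinite set of exponents. Among pairs with at most $m$ rows, any $\nu(m,n)$ exponents suffice.

## 4. Determination of $A$ and $y$

Given two pairs, let $\ell_1,\dots,\ell_N$ define the distinct hyperplanes that occur in the rows of either pair. Up to terms independent of $x$, the two objective functions are

$$\sum_{j=1}^N w_j(p)|\ell_j(x)|^p\qquad\text{and}\qquad\sum_{j=1}^N\tilde w_j(p)|\ell_j(x)|^p, \tag{4.1}$$

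where a weight is zero if the hyperplane does not occur in that pair. If $p$ is not an even integer, $|\ell_j|^p$ fails to be smooth exactly on its hyperplane, so the functions $1,|\ell_1|^p,\dots,|\ell_N|^p$ are linearly independent. Hence equivalence means that $\tilde w_j=\lambda w_j$ for all $j$.

In particular, suppose that the $m$ rows of $(A,y)$ define $m$ distinct hyperplanes. Then an equivalent pair with at most $m$ rows arises from $(A,y)$ by a permutation of the rows, changes of their signs, and multiplication by one constant.

**LEMMA 4.1.** *Suppose that $S=\{1,\dots,N\}$ and $T=\mathbb R^N$ for some regular interval. Then the functions $p,x_1(p),\dots,x_n(p)$ are algebraically independent over $\mathbb R$.*

*Proof.* Fix $p_0$ in the interval. For $X$ near $x(p_0)$, define $\theta$ by $w_j(p_0)e^{\theta_j}\ell_j(X)^{p_0-1}=v_j(p_0)$. Then $X=x(p_0,\theta)$ by (2.2). By Theorem 3.3, a polynomial $Q$ with $Q(p,x(p))\equiv0$ vanishes at $(t,X)$ for all $t$ and all such $X$. Hence $Q=0$. ∎

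**THEOREM 4.2.** *If $A$ is irreducible and no nonzero polynomial in $x$ vanishes on the path, then the path determines the data.*

*Proof.* Let $(\tilde A,\tilde y)$ have the same path. Then $x(p)$ also minimizes the sum of the two functions (4.1). We apply Section 2 to this sum, which has the weights $w_j+\tilde w_j$.

Let $I$ be a regular interval. By Theorem 3.3, no nonzero polynomial vanishes on $x(I)$. Thus $S=\{1,\dots,N\}$. Since the $\ell_j$ are pairwise nonproportional, $\ell(X)^\chi$ is a nonconstant rational function for $\chi\ne0$. Therefore $\Lambda=\{0\}$ and $T=\mathbb R^N$.

Put $\beta_j=w_j/(w_j+\tilde w_j)\in K$. The optimality conditions for $(A,y)$ alone show that the components of

$$\sum_{j=1}^N\beta_j(p)V_ja_j \tag{4.2}$$

are relations. Choose $p_0$ for them as in Theorem 2.2.

Let $p$ be near $p_0$, and let $V$ be any vector near $v(p)$ with $\sum_jV_ja_j=0$. For $\theta_j=\ln(V_j/v_j(p))$, condition (2.2) gives $x(p,\theta)=x(p)$ and $v(p,\theta)=V$. Hence (4.2) vanishes at $V$. By linearity it vanishes whenever $\sum_jV_ja_j=0$. Consequently there is a linear map $B$ of $\mathbb R^n$ with

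$$Ba_j=\beta_j(p)a_j,\qquad j=1,\dots,N.$$

The nonzero rows of $A$ are eigenvectors of $B$ and span $\mathbb R^n$. As $A$ is irreducible, $B$ is a multiple of the identity. So the $\beta_j$ agree near $p_0$, and by analyticity they agree for all $p>1$. Their common value $\beta$ satisfies $0<\beta<1$, because neither function in (4.1) is zero. Thus $\tilde w_j=\lambda w_j$ with $\lambda=(1-\beta)/\beta$. ∎

**COROLLARY 4.3.** (i) *For $n=1$, every nonconstant path determines the data.*

(ii) *Suppose that for two finite samples of real numbers the $L_p$ means, that is, the minimizers of $\sum_j|x-y_j|^p$, agree for infinitely many $p>1$. Then either both samples are symmetric about the same point, or they have the same empirical distribution.*

*Proof.* (i) Here $A$ is irreducible, and a nonconstant path takes infinitely many values. So Theorem 4.2 applies.

(ii) The paths coincide by Theorem 3.4. The weights in (4.1) are the multiplicities of the sample points. If the path is nonconstant, they are proportional by (i). If it is a constant $c$, each sample satisfies $\sum_j|c-y_j|^s\operatorname{sgn}(c-y_j)=0$ for all $s>0$. Since distinct exponentials are linearly independent, each sample is then symmetric about $c$. ∎

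For $n>1$ the hypothesis of Theorem 4.2 involves polynomials of all degrees. We now show that for data in general position with $m\ge n+2$ it suffices to consider degree one.

For $\theta\in\mathbb R^m$ with distinct coordinates, let $\theta_*$ be its $(n+1)$st largest coordinate, and define $\Phi(\theta)\in\mathbb R^m$ by

$$\Phi(\theta)_j=\max(\theta_j-\theta_*,0).$$

**LEMMA 4.4.** *Let $1\le n\le m-2$, and let $W$ be a subspace of $\mathbb R^m$ which contains $e$ and a vector with distinct coordinates. If $\Phi(\theta)\in W$ for every $\theta\in W$ with distinct coordinates, then $W=\mathbb R^m$.*

*Proof.* Take $\theta\in W$ with distinct coordinates, numbered so that $\theta_1>\dots>\theta_m$. The vectors $\alpha=\Phi(\theta)$ and $\beta=\alpha-\theta+\theta_{n+1}e$ belong to $W$. The first is positive on $\{1,\dots,n\}$, the second is positive on $\{n+2,\dots,m\}$, and they vanish elsewhere.

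For small $\varepsilon>0$ the vectors $\alpha+\varepsilon\beta$ and $-\beta-\varepsilon\alpha$ have distinct coordinates, and

$$\Phi(\alpha+\varepsilon\beta)=\alpha-\varepsilon\beta_m(e_1+\dots+e_n),$$

$$\Phi(-\beta-\varepsilon\alpha)=\varepsilon\alpha_1(e_1+\dots+e_{n+1})-\varepsilon\alpha.$$

Hence $e_{n+1}\in W$. We have shown that $e_j\in W$ whenever $j$ is the position of the $(n+1)$st largest coordinate of a vector in $W$ with distinct coordinates.

Adding a large multiple of $e_{n+1}$ to $\theta$ moves this position to $n$, so $e_n\in W$. Adding next a large multiple of $e_n$ moves it to $n-1$, and so on down to $1$. Starting again from $\theta$ and subtracting large multiples, we obtain $e_{n+2},\dots,e_m\in W$ in the same way. ∎

**THEOREM 4.5.** *Let $(A,y)$ be in general position and $m\ge n+2$. Then the following statements are equivalent.*

(i) *The path determines the data.*

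(ii) *The path lies in no affine hyperplane of $\mathbb R^n$.*

(iii) *No two of the functions $r_1(p),\dots,r_m(p)$ are linearly dependent.*

(iv) *The functions $p,x_1(p),\dots,x_n(p)$ are algebraically independent over $\mathbb R$.*

*Proof.* Here $N=m$ and $w_j=1$.

(i) ⇒ (ii). If a nonconstant affine function vanishes on the path, append it as a new row. The path is unchanged. Exactly one weight in (4.1) changes, so the new pair is not equivalent to $(A,y)$.

(ii) ⇒ (iii). Any two rows of $(A,y)$ are linearly independent. A dependence between two residuals would therefore give a nonzero affine function vanishing on the path.

(iii) ⇒ (iv). Let $I$ be a regular interval. By Theorem 3.3, statement (iii) also holds on $I$. Thus $S=\{1,\dots,m\}$, and no nonzero multiple of $e_i-e_j$ with $i\neq j$ belongs to $\Lambda$. It follows that $T$ contains a vector with distinct coordinates.

Let $\theta\in W=T+\mathbb Re$ have distinct coordinates, say $\theta_1>\dots>\theta_m$. We claim that

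$$\Phi(\theta)\in T. \tag{4.3}$$

Consider the weighted least squares solution $x^\tau=x(2,\tau\theta)$ as $\tau\to\infty$. Let $\hat x$ be the common zero of $\ell_1,\dots,\ell_n$. By general position, $\ell_j(\hat x)\ne0$ for $j>n$. Comparison with $\hat x$ shows that the minimum in (2.1) is $O(e^{\tau\theta_{n+1}})$. Hence $\ell_j(x^\tau)\to0$ for $j\le n$, and so $x^\tau\to\hat x$. Dividing (2.2) by $e^{\tau\theta_{n+1}}$, we obtain

$$\sum_{j=1}^ne^{\tau(\theta_j-\theta_{n+1})}\ell_j(x^\tau)a_j\longrightarrow-\ell_{n+1}(\hat x)a_{n+1}.$$

By the Haar condition, all coordinates of $a_{n+1}$ in the basis $a_1,\dots,a_n$ are nonzero. Therefore $e^{\tau\Phi(\theta)_j}\ell_j(x^\tau)$ has a finite nonzero limit for every $j=1,\dots,m$.

Adding a multiple of $e$ to $\theta$ does not change $x^\tau$. So Theorem 3.3 gives $\ell(x^\tau)^\chi=c_\chi$ for every $\chi\in\Lambda$ and all large $\tau$. This forces $\chi'\Phi(\theta)=0$ and proves (4.3).

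Lemma 4.4 now yields $W=\mathbb R^m$, so (4.3) holds for every $\theta$ with distinct coordinates. If $\theta_j$ is the largest coordinate, then $\Phi(\theta+e_j)-\Phi(\theta)=e_j$. Hence $T=\mathbb R^m$, and Lemma 4.1 applies.

(iv) ⇒ (i). By the Haar condition, a proper subspace of dimension $d$ contains at most $d$ of the $a_j$. Since $m>n$, the matrix $A$ is irreducible. Apply Theorem 4.2. ∎

The Haar condition can be dispensed with if a null set of right-hand sides is excluded.

**THEOREM 4.6.** *Suppose that $A$ has no zero row and keeps rank $n$ when any two rows are deleted. Then $p,x_1(p),\dots,x_n(p)$ are algebraically independent for almost all $y\in\mathbb R^m$. If $A$ is also irreducible, the path determines the data for almost all $y$.*

*Proof.* We take $N=m$ and $w_j=1$. Let $\Pi$ be the orthogonal projection onto the range of $A$. The map $y\mapsto r=r(2)=\Pi y-y$ is a linear surjection onto $U=\ker A'$, so it suffices to consider almost all $r\in U$.

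By hypothesis, every nonzero vector in the range of $A$ has at least three nonzero coordinates. The coordinates $r_j$ are therefore nonzero and pairwise nonproportional linear forms on $U$.

If all $r_j\ne0$, then $p=2$ lies in a regular interval with $S=\{1,\dots,m\}$. Differentiating (2.2) at $p=2$ gives $\dot r=-\Pi(r\ln|r|)$. Here and below, operations on vectors are taken coordinatewise. Thus every $\chi\in\Lambda$ satisfies

$$h_\chi(r):=\sum_{i=1}^m\big(\Pi(\chi/r)\big)_i\,r_i\ln|r_i|=0.$$

For fixed $\chi\in\mathbb Z^m$, the function $h_\chi$ is analytic on each component of $\{r\in U\mid r_j\neq0\text{ for all }j\}$. Suppose that it vanishes identically on one component. Continue it analytically in the complexification of $U$, along a loop which winds once around the hyperplane $r_i=0$ and around none of the others. This adds $2\pi\sqrt{-1}\,r_i(\Pi(\chi/r))_i$. Hence $\Pi(\chi/r)\equiv0$, that is,

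$$\sum_{j=1}^m\chi_ja_j/r_j\equiv0\qquad\text{on }U.$$

The poles of the terms are distinct and $a_j\ne0$, so $\chi=0$.

For each of the countably many $\chi\ne0$, the zero set of $h_\chi$ is thus a null set. Hence $\Lambda=\{0\}$ for almost all $y$. Lemma 4.1 and Theorem 4.2 complete the proof. ∎

## 5. Remarks and Examples

Condition (iii) of Theorem 4.5 holds if, for some two exponents $p_1,p_2$, the quotients $r_j(p_1)/r_j(p_2)$ are defined and pairwise distinct.

There is also a criterion which needs only the $L_1$ problem. Let $y$ lie outside the range of $A$, and let $1/p+1/q=1$. The dual solution $u(q)$ of [10] equals $p\,v(p)$. By [10, Theorem 3.3], it converges as $p\to1$ to a solution $u(\infty)$ of

$$\min y'u\qquad\text{s.t.}\quad A'u=0,\ \|u\|_\infty\le1. \tag{5.1}$$

**COROLLARY 5.1.** *Let $(A,y)$ be in general position and $m\ge n+2$. Suppose that exactly $n$ coordinates of $u(\infty)$ lie in $(-1,1)$, and that their absolute values are distinct and nonzero. Then the path determines the data.*

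*Proof.* For these $n$ indices we have $|r_j(p)|^{p-1}\to|u_j(\infty)|\in(0,1)$ as $p\to1$. The corresponding residuals thus tend to zero at distinct exponential rates in $1/(p-1)$. Together with the constant $1$ they are linearly independent functions of $p$. The corresponding $\ell_j$ and $1$ form a basis of the affine functions, so Theorem 4.5(ii) holds. ∎

In this situation $x(p)$ approaches its limit faster than any power of $p-1$, so its asymptotic power series at $p=1$ is a constant. Nevertheless, its values along any sequence $p_i\to1$ determine the data.

We conclude with three examples. In the first, a straight line is fitted to the points

$$(0,0),\quad(1,-1),\quad(2,1),\quad(3,-1),\quad(5,0).$$

Their abscissas are distinct and no three are collinear, so the data are in general position. Problem (5.1) has the unique solution $(-\tfrac35,1,-1,1,-\tfrac25)'$, and Corollary 5.1 applies. Any finite family of points with the same $L_p$ regression lines for infinitely many $p$ therefore consists of these five points, each repeated equally often.

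The second example is the last one in [10], where $A$ has the rows $(1,2)$, $(2,3)$, $(3,5)$, $(6,10)$ and $y=(6,9,14,24)'$. Here $A'v=0$ implies $v_1=v_2$, so the first two residuals are always equal. The whole path lies on the line $x_1+x_2=3$, as does the limit computed there. Appending this equation leaves the path unchanged, so the data are not determined.

The third example shows that the assumptions of Theorem 4.5 are needed. Let $n=3$ and $m=4$, with the rows

$$\ell_0=1-2x_1-3x_2-6x_3,\qquad x_1,\qquad x_2,\qquad x_3.$$

These data are in general position. With $t=1/(p-1)$, the path is given by

$$(\ell_0,x_1,x_2,x_3)=\frac{(1,2^t,3^t,6^t)}{(1+2^q)(1+3^q)}.$$

It lies in no plane, but it lies on the quadric $x_1x_2=x_3\ell_0$. Put $g_1=\ell_0+3x_2$ and $g_2=x_1+3x_3$. Then $g_1+2g_2=1$ identically, and $g_2/g_1=2^t$ on the path. Hence $x(p)$ also minimizes $|g_1|^p+|g_2|^p$. Appending $g_1$ and $g_2$ gives an inequivalent pair with the same path.

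The four-row pair shows that $m\ge n+2$ cannot be weakened to $m\ge n+1$. The six-row pair is irreducible and has $m\ge n+2$, so it shows that general position cannot be omitted.

Our results concern uniqueness only. The proofs give neither an explicit value of $\nu(m,n)$ nor a stable method for reconstructing the data.

## Appendix

We use the following case of Ax's theorem [1, Theorem 3]. If $f_1,\dots,f_l$, $l\ge1$, are real analytic functions on an interval which are linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb R(f_1,\dots,f_l,e^{f_1},\dots,e^{f_l})$ has transcendence degree at least $l+1$ over $\mathbb R$.

The lemma below is a version for functions of [2, Theorem 1.1], with the functions $c^p$ adjoined to the ground field. Its proof follows the dimension count of that paper.

**LEMMA A.1.** *Let $r_j$, $j\in S$, be finitely many positive analytic functions on $I$. Let $L$ be the $\mathbb Q$-span of their logarithms, and let $k=\dim_{\mathbb Q}L/(L\cap\mathbb R)$. Then $K(r_j,r_j^s\mid j\in S)$ has transcendence degree at least $k$ over $K$.*

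*Proof.* Denote this transcendence degree by $d$. For a finite-dimensional $\mathbb Q$-subspace $C$ of $\mathbb R$, put $K_C=\mathbb R(s,e^{cs}\mid c\in C)$. The field $K$ is the directed union of the $K_C$. We may therefore choose $C$, with $1\in C$, so large that $K_C(r_j,r_j^s\mid j\in S)$ has transcendence degree $d$ over $K_C$ and

$$(L+sL)\cap(\mathbb R+s\mathbb R)\subset C+sC.$$

Put $g=\dim C$ and $W=C+L$. The last inclusion gives

$$W\cap\mathbb R=(W+sW)\cap\mathbb R=C,\qquad \dim_{\mathbb Q}W=g+k.$$

Let $b$ be the dimension over $\mathbb R(s)$ of the span of $W$ modulo $\mathbb R(s)$. A basis of $C$, together with $b$ suitable elements of $W$, is linearly independent over $\mathbb Q(s)$. Hence the spaces $W_i=W+sW+\dots+s^iW$ satisfy

$$\dim_{\mathbb Q} W_i\ge(i+1)(g+b).$$

On the other hand, multiplication by $s$ maps $W_i/W_{i-1}$ onto $W_{i+1}/W_i$. Thus $\dim W_i\le\dim W+i\dim(W_1/W)$. Letting $i\to\infty$, we obtain $\dim(W_1/W)\ge g+b$, and therefore

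$$\dim_{\mathbb Q}W_1/(W_1\cap\mathbb R)\ge g+k+b.$$

By Ax's theorem, the field generated over $\mathbb R$ by the elements of $W_1$ and their exponentials has transcendence degree at least $g+k+b+1$.

All these generators are algebraic over the field obtained by adjoining $W$ to $K_C(r_j,r_j^s\mid j\in S)$. The field $K_C$ has transcendence degree at most $g+1$ over $\mathbb R$. Adjoining the $r_j$ and $r_j^s$ adds $d$, and adjoining $W$ adds at most $b$. Hence $g+k+b+1\le g+1+d+b$, that is, $d\ge k$. ∎

## References

1. J. Ax, On Schanuel's conjectures, *Ann. of Math.* **93** (1971), 252–268.
2. M. Bays, J. Kirby, and A. J. Wilkie, A Schanuel property for exponentially transcendental powers, *Bull. London Math. Soc.* **42** (2010), 917–922.
3. R. J. Blodgett, The path of the minimum $\ell_p$-norm estimator for $p$ between 1 and ∞, *Comm. Statist. Theory Methods* **36** (2007).
4. J. Bochnak, M. Coste, and M.-F. Roy, "Real Algebraic Geometry," Springer, Berlin, 1998.
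5. M. W. Birch, Maximum likelihood in three-way contingency tables, *J. Roy. Statist. Soc. Ser. B* **25** (1963), 220–233. (Source of the log-linear fitting argument used in Lemma 3.1.)
6. J. Descloux, Approximations in $L^p$ and Chebyshev approximations, *J. SIAM* **11** (1963), 1017–1026.
7. L. van den Dries, "Tame Topology and O-minimal Structures," Cambridge Univ. Press, Cambridge, 1998.
8. A. G. Egger and G. D. Taylor, Rate of convergence of the discrete Pólya-1 algorithm, *J. Approx. Theory* **75** (1993), 312–324.
9. A. Elezi, Sharp rigidity of hyperbolic $p$-barycenters, arXiv:2611.32847, 2026.
10. J. Fischer, The convergence of the best discrete linear $L_p$ approximation as $p\to1$, *J. Approx. Theory* **39** (1983), 374–385.
11. G. Kuperberg, Norms as a function of $p$ are linearly independent in finite dimensions, arXiv:1102.5026, 2011.
12. D. Landers and L. Rogge, Natural choice of $L_1$-approximants, *J. Approx. Theory* **33** (1981), 268–280.
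13. J. M. Quesada, J. Martínez-Moreno, and J. Navas, On best $p$-approximation from affine subspaces: asymptotic expansion, *C. R. Math. Acad. Sci. Paris* **334** (2002), 1077–1082.
14. A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* **9** (1996), 1051–1094.
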